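# Implicit Variance Reduction for Sparse Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that finds an $\epsilon$-approximate equilibrium of a zero-sum game with payoff matrix $A\in[-1,1]^{m\times n}$ in expected time
$$\widetilde O\Big(\mathrm{nnz}(A)+\mathrm{nnz}(A)^{4/5}(m+n)^{1/5}\epsilon^{-2/5}+\mathrm{nnz}(A)^{3/4}\epsilon^{-1}\Big).$$
The sparsity pattern is arbitrary, so $A$ may have dense rows and columns. Up to logarithmic factors, this bound never exceeds the $\mathrm{nnz}(A)+\sqrt{\mathrm{nnz}(A)(m+n)}/\epsilon$ bound of Carmon, Jin, Sidford and Tian. It is polynomially smaller unless their bound is already almost linear or $A$ is almost dense and square. The algorithm runs variance-reduced mirror descent without writing down its iterates. A logarithmic barrier limits the number of coordinates that move far, and a sketch finds them.

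## 1 Introduction

A zero-sum game with payoff matrix $A\in\mathbb R^{m\times n}$ is the problem $\min_{x\in\Delta^n}\max_{y\in\Delta^m}y^\top Ax$ over two probability simplices. We seek strategies with
$$\mathrm{Gap}(x,y):=\max_i[Ax]_i-\min_j[A^\top y]_j\le\epsilon .$$
Write $L=\max_{ij}|A_{ij}|$ and $\mathrm{nnz}=\mathrm{nnz}(A)$. We assume $\mathrm{nnz}\ge\max\{m,n\}$; otherwise read $\mathrm{nnz}+m+n$ for $\mathrm{nnz}$. Carmon, Jin, Sidford and Tian [1, Theorem 1] reach expected gap $\epsilon$ in time
$$\widetilde O\big(\mathrm{nnz}+\sqrt{\mathrm{nnz}\cdot(m+n)}\,L/\epsilon\big).\tag{1}$$

The factor $m+n$ is the cost of one stochastic step, which updates every coordinate of both strategies. Later work lowers this cost when all rows and all columns are sparse, or numerically sparse [2]. A general sparse matrix need not be of this kind, and sampling one dense column changes every coordinate of the opposing strategy. We prove that for every matrix, expected time
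$$\widetilde O\Big(\mathrm{nnz}+\mathrm{nnz}^{4/5}(m+n)^{1/5}(L/\epsilon)^{2/5}+\mathrm{nnz}^{3/4}L/\epsilon\Big)\tag{2}$$
suffices (Theorem 1). The coefficient of $L/\epsilon$ no longer depends on the dimensions. It is the coefficient that (1) gives for a dense square matrix with the same number of entries.

### 1.1 Our approach

Take $L=1$. As in [1], an outer loop makes proximal steps and a variance-reduced inner loop computes each step. We change both loops.

**A barrier with a large weight.** We add to the entropy a smoothed logarithmic barrier, averaged over the $N\approx m+n$ coordinates and given weight $\lambda\ge1$. In an ordinary proximal method, this would multiply the range of the regularizer, and so the iteration count, by $\lambda$. We cancel most of the barrier's gradient at the previous iterate. With steps of length $W$, the iteration count is then $\widetilde O(\lambda+1/(\epsilon W))$, and the divergences between consecutive iterates still sum to $\widetilde O(1)$. In a step of divergence $\Delta$, only about $s=N\Delta/\lambda$ coordinates can move far relative to their own magnitude.

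**Resets.** The stochastic inner loop might send many different coordinates far away at different times. When a coordinate first strays, we return it to its starting value and mark it. A potential argument shows that this preserves convergence and marks only $\widetilde O(s)$ coordinates in a whole run. Unmarked coordinates keep essentially their initial sampling probabilities.

**Implicit iterates.** We detect straying coordinates with a sketch of size $\widetilde O(s)$. To keep sketch updates rare, we round the accumulated samples to a randomly shifted grid of width about $\sqrt{s/\mathrm{nnz}}$. A sampled coordinate is evaluated exactly in time $O(\sqrt{\mathrm{nnz}})$.

For $\lambda$ up to order $N/\sqrt{\mathrm{nnz}}$, the resulting time is
$$\widetilde O\Big(\big(\lambda+\tfrac1{\epsilon W}\big)\big(\mathrm{nnz}+W^2\sqrt{\mathrm{nnz}}\big)+W\sqrt{\mathrm{nnz}\cdot N/\lambda}\Big).$$
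Optimizing $W$ and $\lambda$ gives (2).

### 1.2 Complexity compared with prior art

**Comparison with variance reduction.** Let $P=\sqrt{(m+n)/\mathrm{nnz}}\cdot L/\epsilon$. Up to logarithmic factors, (1) is the cost of $1+P$ passes over the matrix, while (2) is the cost of
$$1+P^{2/5}+P\cdot\big(\mathrm{nnz}/(m+n)^2\big)^{1/4}$$
passes. For $P\ge1$ the gain is a factor $\min\{P^{3/5},((m+n)^2/\mathrm{nnz})^{1/4}\}$. The table gives examples with $m=n$ and $L=1$.

| $\mathrm{nnz}$ | $\epsilon$ | Sublinear method [9] | Mirror-prox [8] | Bound (1) | Bound (2) |
|---|---|---|---|---|---|
| $\Theta(n)$ | $n^{-1/4}$ | $n^{3/2}$ | $n^{5/4}$ | $n^{5/4}$ | $n^{11/10}$ |
| $\Theta(n)$ | $n^{-1/2}$ | $n^{2}$ | $n^{3/2}$ | $n^{3/2}$ | $n^{5/4}$ |
| $\Theta(n)$ | $n^{-1}$ | $n^{3}$ | $n^{2}$ | $n^{2}$ | $n^{7/4}$ |
| $n^{3/2}$ | $n^{-1/2}$ | $n^{2}$ | $n^{2}$ | $n^{7/4}$ | $n^{13/8}$ |

To our knowledge, (1) was the best bound for arbitrary sparsity patterns in each of these cases. Our logarithmic factors are much larger than those of [1], and we do not treat their Euclidean setups.

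**Comparison with coordinate methods.** The algorithms of [2] run in time $\widetilde O(\mathrm{nnz}+\sqrt{\mathrm{nnz}}\,L_{\rm co}/\epsilon)$, where $L_{\rm co}$ is the largest Euclidean norm of a row or column. They are preferable when $L_{\rm co}$ is small. For general sparse matrices $L_{\rm co}$ can be of order $L\sqrt{m+n}$, which gives (1) again.

**Comparison with methods for dense matrices.** Ball acceleration finds one player's strategy in time $\widetilde O(mn+m(nL/\epsilon)^{2/3}+n(L/\epsilon)^2)$ [3]. With $d=\min\{m,n\}$, interior point methods take time $\widetilde O((\mathrm{nnz}+d^2)\sqrt d)$ [10], $\widetilde O(mn+d^{5/2})$ [11], or $(m+n)^{\omega+o(1)}\log(L/\epsilon)$ [13], where $\omega$ is the matrix multiplication exponent. For square games, all these bounds are at least $n^2$, however sparse the input.

### 1.3 Related work

Karmarkar, O'Carroll and Sidford [4, 5] reduce the number of matrix-vector products to $\widetilde O((L/\epsilon)^{2/3})$ and leave improvements in running time open. Their work also exploits the bounded total movement of proximal iterates. The lower bounds for that model [6, 7] do not apply here, because we read individual entries.

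Several of our ingredients are borrowed. The two-loop structure, and restarting from a random iterate, come from [1]. Our estimator is a degree-weighted form of "sampling from the sum" [2]. Rejection sampling from an implicit distribution appears in [17], and [3] uses it, as we do, to keep the iterates independent of a sketch. Sketching relative changes in slacks is a standard tool of interior point methods [12], and a regularizer with the same curvature decay as our barrier appears in [13]. Ordering vertices by degree goes back to [16]. Symmetrization of games and randomly shifted rounding are classical. Our contributions are the weighted-barrier outer loop, the reset argument, and the analysis that makes the cost of tracking proportional to the divergence of a step.

### 1.4 Paper outline

Section 2 sets up the problem. Section 3 analyzes the two loops without regard to their cost. Section 4 implements them and proves (2). Section 5 gives a variant for unbalanced dimensions. Elementary facts are proved in the appendix.

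## 2 Notation

We rescale so that $L=1$ and assume $\epsilon\le1$. Real arithmetic, elementary functions, rounding and uniform random draws have unit cost. The notation $\widetilde O$ hides powers of $\log((m+n)/\epsilon)$. We write $v_i$ or $[v]_i$ for a coordinate, and $t^+=\max\{t,0\}$.

**Problem setup.** Let $N=m+n+2$. For $z=(x,y,\alpha,\alpha')\in\mathbb R^N$, define the matrix $J$ and the vector $q$ by
$$Jz+q=\big(-A^\top y+(2-\alpha)\mathbf 1,\;\;Ax+(2-\alpha')\mathbf 1,\;\;\mathbf 1^\top x-1,\;\;\mathbf 1^\top y-1\big).$$
Then $J$ is skew-symmetric, $|J_{ij}|\le1$ and $\|q\|_\infty=2$. Put $Z=\mathrm{nnz}(J)$, so $Z=\Theta(\mathrm{nnz})$ and $N\le Z\le N^2$. An exact equilibrium $(x,y)$ of value $\nu$ gives a point $z^{\rm eq}=(x,y,2-\nu,2+\nu)\ge0$ with
$$Jz^{\rm eq}+q\le0,\qquad q^\top z^{\rm eq}=0,\qquad\|z^{\rm eq}\|_1=6.\tag{3}$$

**Lemma 1.** Suppose $z\ge0$, $Jz+q\le(\epsilon/9)\mathbf 1$ and $q^\top z\ge-\epsilon/9$. Normalize the blocks $x,y$ of $z$ to have sum one, replacing a zero block by any strategy. The resulting pair has gap at most $\epsilon$.

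**Degrees.** Call $i$ and $j$ neighbors if $J_{ij}\ne0$, and let $d_j\ge1$ be the number of neighbors of $j$. Order the coordinates by nondecreasing degree. Let $o_j$ be the number of neighbors of $j$ that come later in this order. Each of them has degree at least $d_j\ge o_j$, so
$$o_j^2\le o_jd_j\le Z.\tag{4}$$

**Parameters.** Our method has parameters $W,\lambda,h$ satisfying
$$1\le W\le1/\epsilon,\qquad\lambda\ge1,\qquad\max\{\max_jo_j,\ \lambda Z/N\}\le h\le\sqrt Z.\tag{5}$$
These imply $\lambda\le h$ and $\lambda^2Z\le N^2$.

Let $\ell=\lceil C\log(N/\epsilon)\rceil$. We take the absolute constant $C$ so large that $\ell$ exceeds every absolute constant and every $O(\log(N\ell/\epsilon))$ term below. We write "poly" for a quantity bounded by a fixed polynomial in $N$, $1/\epsilon$ and $\ell$. Every such quantity is at most $e^{\ell/2}$.

**Potential.** Let $\beta(t)=2t^+-\log(1+|t|)$. Then $0<\beta'<2$, $\beta'(0)=1$ and $\beta''(t)=(1+|t|)^{-2}$. For $\theta\in\mathbb R^N$ define
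$$M(\theta)=\frac1N\sum_ie^{\theta_i},\qquad B(\theta)=\frac1N\sum_i\beta(\theta_i),\qquad\Psi=M+\lambda B,\qquad z(\theta)=\nabla\Psi(\theta).$$
Thus $\Psi(\theta)=\sum_i\psi(\theta_i)$ with $\psi(t)=(e^t+\lambda\beta(t))/N$. Its Bregman divergence is
$$V(\theta,\theta')=\Psi(\theta)-\Psi(\theta')-\langle z(\theta'),\theta-\theta'\rangle=\sum_iV_i(\theta,\theta'),$$
where $V_i\ge0$ is the contribution of coordinate $i$.

For nonnegative vectors, let $H(z,z')=\sum_i(\sqrt{z_i}-\sqrt{z_i'})^2$. For every $a\ge0$, Cauchy–Schwarz gives
$$\Big(\sum_ja_j|z_j-z_j'|\Big)^2\le2H(z,z')\sum_ja_j^2(z_j+z_j').\tag{6}$$

**Lemma 2.** For all $\theta,\theta',\theta^*$ and $t,t'$:

(a) $0<\psi''(t)\le\psi'(t)\le(e^t+2\lambda)/N$ and $\psi''(t')\le e^{2|t-t'|}\psi''(t)$.

(b) $H(z(\theta),z(\theta'))\le V(\theta,\theta')$ and $M(\theta)\le2M(\theta')+2V(\theta,\theta')$.

(c) $\displaystyle V_i(\theta,\theta^*)+V_i(\theta',\theta^*)\ge\frac{\lambda}{18N}\min\Big\{1,\frac{(\theta_i-\theta_i')^2}{(1+|\theta_i'|)^2}\Big\}$.

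## 3 Barrier-weighted variance reduction framework

### 3.1 The outer loop with a proximal oracle

A *query* is a pair $(\theta^\circ,\gamma)$ with $0<\gamma\le W$. It defines
$$u(\theta)=z(\theta)-(\lambda-1)\nabla B(\theta^\circ),\qquad R(\theta)=\theta^\circ+\gamma\big(Ju(\theta)+q\big)-\theta .$$
The residual $R$ has a unique zero $\theta^*$ (Appendix A.3). With $z^*=z(\theta^*)$,
$$R(\theta)=\theta^*-\theta+\gamma J\big(z(\theta)-z^*\big).\tag{7}$$

**Definition 1.** A *proximal oracle* answers a query with any $\theta$ such that $\|R(\theta)\|_\infty\le e^{-\ell}$. The *size* of the query is $V(\theta^\circ,\theta^*)$. The query is *tame* if its size, $M(\theta^\circ)$ and $M(\theta^*)$ are at most $\ell$, and $\|\theta^*\|_\infty\le e^\ell$.

> **Algorithm 1: OuterLoop**
>
> Let $\gamma_k=\min\{W,\lambda^{-1}(1+1/\lambda)^{k-1}\}$ and $\Gamma_k=\sum_{j\le k}\gamma_j$. Let $K$ be the first index with $\Gamma_K\ge9\ell/\epsilon$.
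>
> 1. Set $\theta^0=0$.
> 2. For $k=1,\dots,K$, let $\theta^k$ be the oracle's answer to $(\theta^{k-1},\gamma_k)$. Set $u^k=z(\theta^k)-(\lambda-1)\nabla B(\theta^{k-1})$.
> 3. Form $\bar z=\big(\mathbf 1/N+\sum_k\gamma_ku^k\big)/\Gamma_K$ and return its normalized blocks $x,y$.

**Proposition 1.** For any proximal oracle, Algorithm 1 returns a pair with gap at most $\epsilon$. It makes $K=\widetilde O(\lambda+1/(\epsilon W))$ queries. All of them are tame, and their sizes sum to at most $\ell+1$.

*Proof.* The steps reach $W$ after $\widetilde O(\lambda)$ iterations, which gives the bound on $K$. Consider any sequence of valid answers $\theta^1,\dots,\theta^{K'}$ with $K'\le K$. Let $\bar M=\max_{0\le k\le K'}M(\theta^k)\ge1$ and $U_k=\sum_{j\le k}\gamma_ju^j$. Then $\|u^k\|_1\le\bar M+2\lambda$, and summing the residuals gives
$$\|\theta^k-JU_k-\Gamma_kq\|_\infty\le Ke^{-\ell}\le1.\tag{8}$$

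*Near-nonnegativity.* For $1\le j<k$, the coefficient of $\nabla B(\theta^j)$ in $U_k$ is $\lambda\gamma_j-(\lambda-1)\gamma_{j+1}\ge0$. The only negative coefficient is that of $\nabla B(0)=\mathbf 1/N$, and it is at least $-1$. Hence $U_k\ge-\mathbf 1/N$.

The entries of $-(Jz^{\rm eq}+q)$ lie in $[0,8]$. By (3) and skew-symmetry,
$$\langle z^{\rm eq},JU_k+\Gamma_kq\rangle=q^\top U_k-\langle Jz^{\rm eq}+q,U_k\rangle\ge q^\top U_k-8.$$
Since $\max_i\theta_i^k\le\log(N\bar M)$, (8) yields
$$q^\top U_k\le6\log(N\bar M)+14.\tag{9}$$

*Movement.* Write
$$u^j=\nabla(M+B)(\theta^j)+(\lambda-1)\big(\nabla B(\theta^j)-\nabla B(\theta^{j-1})\big).$$
Pair this with $\theta^j-\theta^{j-1}$. The first term gives the increment of $M+B$ plus its Bregman divergence. The second gives at least $\lambda-1$ times the Bregman divergence of $B$. Thus
$$\langle u^j,\theta^j-\theta^{j-1}\rangle\ge(M+B)(\theta^j)-(M+B)(\theta^{j-1})+V(\theta^{j-1},\theta^j).$$
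Because $\langle u^j,Ju^j\rangle=0$, the left side is at most $\gamma_jq^\top u^j+e^{-\ell}(\bar M+2\lambda)$. Summing gives
$$M(\theta^k)+B(\theta^k)-1+\sum_{j\le k}V(\theta^{j-1},\theta^j)\le q^\top U_k+\bar M/2.\tag{10}$$
By (8), $\|\theta^k\|_\infty\le\mathrm{poly}\cdot\bar M$. Also $B(\theta^k)\ge-\log(1+\|\theta^k\|_\infty)$. Combining these with (9) and (10),
$$M(\theta^k)+\sum_{j\le k}V(\theta^{j-1},\theta^j)\le\bar M/2+7\log\bar M+O(\log(N\ell/\epsilon)).$$
Maximizing over $k$ shows that $\bar M=O(\log(N\ell/\epsilon))$. Therefore
$$\bar M\le\ell,\qquad\sum_{j\le K'}V(\theta^{j-1},\theta^j)\le\ell,\qquad\|\theta^k\|_\infty\le\mathrm{poly}.\tag{11}$$

*Output.* We have $\bar z\ge0$. Bounds (8) and (10) give $\Gamma_K(J\bar z+q)\le\ell\mathbf 1$ and $\Gamma_Kq^\top\bar z\ge-\ell$. So Lemma 1 applies.

*Queries.* Let $\theta^*$ be the exact solution of query $k$. The sequence $\theta^1,\dots,\theta^{k-1},\theta^*$ also consists of valid answers, so (11) shows that the query is tame.

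Put $z^k=z(\theta^k)$. By (7),
$$V(\theta^k,\theta^*)\le\langle\theta^k-\theta^*,z^k-z^*\rangle\le e^{-\ell}\|z^k-z^*\|_1.$$
Together with (6) and Lemma 2(b), this gives $\|z^k-z^*\|_1\le4(\ell+2\lambda)e^{-\ell}$. Finally,
$$V(\theta^{k-1},\theta^*)=V(\theta^{k-1},\theta^k)-V(\theta^*,\theta^k)+\langle z^k-z^*,\theta^{k-1}-\theta^*\rangle\le V(\theta^{k-1},\theta^k)+1/K.$$
Summing over $k$ completes the proof. ∎

### 3.2 An inner loop with resets

Fix a tame query and let $G=\ell^2W\sqrt\lambda$. We have $u(\theta^*)=z^*-z(\theta^\circ)+\nabla(M+B)(\theta^\circ)$, so (6) gives $\|u(\theta^*)\|_1=O(\ell\sqrt\lambda)$. Hence
$$\|\theta^*-\theta^\circ\|_\infty\le G.\tag{12}$$

The inner loop receives a reference point $\theta_0$ and a number $\Delta$. We call this input *admissible* if
$$\lambda/N\le\Delta\le8\ell,\qquad V(\theta_0,\theta^*)\le\Delta,\qquad\|\theta_0-\theta^\circ\|_\infty\le G.$$
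In that case (6), (7), (12) and Lemma 2(b) give $\|R(\theta_0)\|_\infty\le3G$. Define
$$s=\lceil N\Delta/\lambda\rceil,\quad\kappa_j=1+\lambda d_j/N,\quad\Lambda=\lambda\ell^5,\quad\eta=\frac1{\lambda W^2\ell^{11}},\quad T=\lceil32/\eta\rceil.$$
We measure the displacement of a point $\theta$ by
$$v=S(\theta-\theta_0),\qquad S=\mathrm{diag}\big(\ell/(1+|[\theta_0]_i|)\big).$$
The reset probability is $\pi(t)=\min\{1,e^{\ell(|t|-1)}\}$ for $|t|\ge1/2$, and $\pi(t)=0$ otherwise. This soft threshold will let us simulate resets exactly from approximate values of $v$.

> **Algorithm 2: InnerLoop$(\theta_0,\Delta)$**
>
> Set $r=R(\theta_0)$. Initialize the marked set $F$ to $F_0=\{i:d_i>Z/s\}$. Draw $\hat T$ uniformly from $\{0,\dots,T-1\}$. Write $z_t=z(\theta_t)$.
>
> For $t=0,\dots,T-1$:
>
> 1. Draw $j$ with probability $p_j=\kappa_j[z_t+z_0]_j/\Lambda$ and set $\delta_t=e_j[z_t-z_0]_j/p_j$. With the remaining probability set $\delta_t=0$.
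> 2. Set $\theta_{t+1/2}=\theta_t+\eta\big(r-(\theta_t-\theta_0)+\gamma J\delta_t\big)$.
> 3. Set $\mu_t=\eta\big(2\|r\|_\infty+\eta W\sum_{t'<t}\|\delta_{t'}\|_1+W\|\delta_t\|_1\big)$. This step is a *checkpoint* if the values of $\mu$ since the last checkpoint, or since the start, sum to at least $1/(2\ell)$.
> 4. Set $\theta_{t+1}=\theta_{t+1/2}$. At a checkpoint, let $v$ be the displacement of $\theta_{t+1/2}$. Independently for each $i\notin F$, with probability $\pi(v_i)$, reset $[\theta_{t+1}]_i=[\theta_0]_i$ and add $i$ to $F$.
>
> Return $\theta_{\hat T}$.

The factors $\kappa_j$ oversample the columns that meet much of the barrier's weight. The next lemma controls both the variance and the cost of a sample.

**Lemma 3.** Let $w_j(\theta)=(e^{\theta_j}+2\lambda)/N\ge[z(\theta)]_j$. If $M(\theta)\le\ell^4$, then
$$\sum_iw_iJ_{ij}^2\le\ell^4\kappa_j,\qquad\sum_j\kappa_jw_j\le4\lambda\ell^4,\qquad\sum_j\kappa_jo_jw_j\le3h\ell^4.$$

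*Proof.* The first sum is at most $\ell^4+2\lambda d_j/N$. The second is at most $(1+\lambda)\ell^4+2\lambda+2\lambda^2Z/N^2$. By (4) and (5), $\kappa_jo_j\le2h$, so the third is at most $2h\ell^4+2\lambda Z/N+2h\lambda^2Z/N^2$. Now use $\lambda Z/N\le h$ and $\lambda^2Z\le N^2$. ∎

We analyze the loop through the potential
$$\Phi=V(\theta,\theta^*)+2\sum_{i\notin F}V_i(\theta_0,\theta^*)+\frac{\lambda}{72N\ell^2}|F\setminus F_0|,$$
where $\theta$ is the current point. The run *overflows* if $\Phi>\ell^2\Delta$ after some execution of line 2. In the analysis, we stop the run at that moment. Before overflow, Lemma 2(b) and $|F_0|\le s$ give
$$V(\theta,\theta^*)\le\ell^2\Delta,\qquad M(\theta)\le\ell^4,\qquad|F|\le73\ell^4s.\tag{13}$$
In particular, Lemma 3 gives $\sum_jp_j\le8/\ell\le1$, so line 1 is well defined.

**Proposition 2.** On an admissible input, Algorithm 2 overflows with probability at most $4/\ell^2$, and
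$$\mathbb E\big[V(\theta_{\hat T},\theta^*)\,\mathbf 1\{\text{no overflow}\}\big]\le V(\theta_0,\theta^*)/4.$$

*Proof.* Write $D_t=V(\theta_t,\theta^*)$. Let $\mathbb E_t$ condition on the history before step $t$.

*Resets.* Lemma 2(c) gives
$$V_i(\theta,\theta^*)+V_i(\theta_0,\theta^*)\ge\frac{\lambda}{18N\ell^2}\min\{1,v_i^2\}.\tag{14}$$
Resetting $i$ changes $\Phi$ by $\lambda/(72N\ell^2)$ minus the left side of (14). A reset requires $|v_i|\ge1/2$, so it never increases $\Phi$.

*Stochastic steps.* Let $g=\gamma J(z_0-z^*+\delta_t)$. By (7),
$$\theta_{t+1/2}=(1-\eta)\Big(\theta_t+\frac\eta{1-\eta}g\Big)+\eta\theta^*.$$
We have $\mathbb E_tg=\gamma J(z_t-z^*)$, which is orthogonal to $z_t-z^*$. Also $\|\delta_t\|_1\le\Lambda$, so $\|g\|_\infty\le2W\Lambda$ and $\frac{\eta}{1-\eta}\|g\|_\infty\le1$.

Put $\|a\|_t^2=\sum_i[z_t]_ia_i^2$. Convexity of $V(\cdot,\theta^*)$, Taylor's theorem and Lemma 2(a) give
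$$\mathbb E_tV(\theta_{t+1/2},\theta^*)\le(1-\eta)D_t+2e^2\eta^2\,\mathbb E_t\|g\|_t^2.$$
Lemma 3 gives $\|Je_j\|_t^2\le\ell^4\kappa_j$. By the triangle inequality, (6) and Lemmas 2(b) and 3,
$$\|J(z_0-z^*)\|_t^2\le\ell^4\Big(\sum_j\sqrt{\kappa_j}\,\big|[z_0-z^*]_j\big|\Big)^2\le16\lambda\ell^8D_0.$$
Since $H(z_t,z_0)\le2(D_t+D_0)$, we also have
$$\mathbb E_t\|J\delta_t\|_t^2\le\ell^4\Lambda\sum_j\frac{[z_t-z_0]_j^2}{[z_t+z_0]_j}\le4\lambda\ell^9(D_t+D_0).$$
Our choice of $\eta$ now yields
$$\mathbb E_tV(\theta_{t+1/2},\theta^*)\le(1-\eta)D_t+(\eta/\ell)(D_t+D_0).$$

*Summation.* Let $\bar T\le T$ be the number of steps of the stopped run. Initially $\Phi\le3D_0$, and $\eta T\le33$. Hence
$$\mathbb E\,\Phi_{\rm final}+\frac\eta2\,\mathbb E\sum_{t<\bar T}D_t\le4D_0.$$
Markov's inequality gives the first claim. The second follows because $\eta T\ge32$ and $\hat T$ is independent of the trajectory. ∎

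The implementation uses three further properties of the trajectory.

**Lemma 4.** On an admissible input, the following hold before overflow.

(a) From the end of one checkpoint, or the start, until the resets of the next, each coordinate of $\theta$ moves by at most $1/\ell$.

(b) Every $i\notin F$ satisfies $|\theta_i^+-[\theta_0]_i^+|\le2$. Moreover, $\sum_{i\notin F}v_i^2\le144\ell^4s$.

(c) For any $a\ge0$ determined before step $t$,
$$\mathbb E_t\langle a,|\delta_t|\rangle\le\widetilde O(\sqrt\Delta)\big(\|a\|_\infty+\sqrt{\lambda/N}\,\|a\|_2\big).$$

*Proof.* By induction, $\|\theta_t-\theta_0\|_\infty\le\|r\|_\infty+\eta W\sum_{t'<t}\|\delta_{t'}\|_1$; resets preserve this bound. So line 2 moves each coordinate by at most $\mu_t$. Also $\mu_t\le\eta(6G+34W\Lambda)\le1/(2\ell)$. This proves (a).

After a checkpoint, every unmarked coordinate has $|v_i|\le1$. By (a), it has $|v_i|\le2$ at all times. If $[\theta_0]_i<0$, this forces $\theta_i\le1$. Otherwise $0\le[\theta_0]_i\le\log(N\ell^4)\le\ell-1$, so $|\theta_i-[\theta_0]_i|\le2$. The bound on the sum follows from $v_i^2\le4\min\{1,v_i^2\}$, (13) and (14).

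For (c), the expectation equals $\sum_ja_j|[z_t-z_0]_j|$. Apply (6), Lemma 2(a,b) and (13). ∎

## 4 Application to sparse games

### 4.1 Implicit iterates

We use a standard sparse recovery guarantee [14, 15]. Appendix A.4 proves the version stated here. Let $v_{-k}$ denote $v$ with its $k$ entries of largest magnitude set to zero.

**Lemma 5.** For every integer $k\ge1$ there is a random matrix $\Pi$, generated in time $\widetilde O(N)$, with $\widetilde O(k)$ rows and $\widetilde O(1)$ nonzeros per column. From $\Pi v$, a decoder computes in time $\widetilde O(k)$ a vector $\hat v$ with $\widetilde O(k)$ nonzeros. For each fixed $v\in\mathbb R^N$, with probability at least $1-e^{-\ell}$,
$$\|\hat v-v\|_\infty\le\|v_{-k}\|_2/\sqrt k.$$

**Proposition 3.** Algorithm 2 has an implementation with the following properties on admissible inputs. It can be coupled with Algorithm 2 so that the two agree until overflow or a *data structure error*. Such an error has probability at most $\ell^{-2}$. The expected time until termination, overflow or error, whichever comes first, is
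$$\widetilde O\big(Z+hW^2+W\Delta\sqrt{ZN/\lambda}\big).\tag{15}$$

*Proof.* We describe the data structures, justify the coupling, and then add up the costs.

**Exact access.** Let $\rho_t=(1-\eta)^t$, which lies in $[e^{-66},1]$, and let $\xi_t=\eta\gamma\sum_{t'<t}\delta_{t'}/\rho_{t'+1}$. With the current values of $\rho$ and $\xi$, the current point is
$$\theta=\theta_0+(1-\rho)r+\rho(J\xi+c).\tag{16}$$
Here $c_i=0$ until $i$ is reset. At that time we choose $c_i$ to make $\theta_i=[\theta_0]_i$. A step changes at most one coordinate of $\xi$, by $O(\eta W\|\delta_t\|_1)$.

For each $i$, store the contribution to $[J\xi]_i$ from the neighbors that precede $i$. A change in $\xi_j$ affects $o_j$ stored values. To evaluate $[J\xi]_j$, add to its stored value the contributions of the $o_j$ later neighbors. So updating $\xi_j$ and evaluating $\theta_j$ each take time $O(1+o_j)$. We write out the whole vector only at time $\hat T$, at cost $O(Z)$.

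**Shifted grids.** Draw $\zeta$ uniformly from $[0,1)^N$. For $\tau>0$ let
$$[Q_\tau\xi]_j=\tau\lfloor\xi_j/\tau+\zeta_j\rfloor.$$
For fixed $\xi$, the rounding errors are independent and centered, and each lies in an interval of length $\tau$. By Hoeffding's inequality, for fixed $i$ and $\tau$,
$$\big|[J(Q_\tau\xi-\xi)]_i\big|\le\tau\sqrt{d_i\ell}\tag{17}$$
except with probability $2e^{-2\ell}$. A fixed change of magnitude $b$ in $\xi_j$ alters $[Q_\tau\xi]_j$ with probability at most $b/\tau$.

**Marked coordinates.** For $i\in F$, let $\tau_i$ be the largest power of two not exceeding $1/(\ell\sqrt{d_i})$. We maintain $[JQ_{\tau_i}\xi]_i$. For each $j$ and each of the $O(\log N)$ possible widths, keep a list of the marked neighbors of $j$ that use that width. A list is scanned only when the corresponding rounding of $\xi_j$ changes. Marking $i$ costs $O(d_i)$, so all markings together cost $O(Z)$.

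At the end of each checkpoint, substitute the maintained values into (16) to get estimates $\hat\theta_i$ for $i\in F$. At the start, and for all $i\notin F$, use $\hat\theta_i=[\theta_0]_i$. If (17) holds, Lemma 4(a,b) shows that until the next checkpoint
$$|\hat\theta_i^+-\theta_i^+|\le2\qquad\text{for all }i.\tag{18}$$

**Sampling.** Store in a binary tree the numbers
$$\hat p_j=\frac{\kappa_j}\Lambda\Big([z_0]_j+\frac{e^{2+\hat\theta_j^+}+2\lambda}N\Big).$$
They change only at checkpoints, and only for marked $j$. By (18),
$$p_j\le\hat p_j\le e^4\kappa_j\big(w_j(\theta_0)+w_j(\theta_t)\big)/\Lambda.$$
Lemma 3 gives $\sum_j\hat p_j\le1$ and $\sum_j\hat p_jo_j=O(h/\lambda)$.

Propose $j$ with probability $\hat p_j$, evaluate $\theta_j$ exactly, and accept with probability $p_j/\hat p_j$. If nothing is accepted, set $\delta_t=0$. This realizes line 1 exactly, in expected time $\widetilde O(h/\lambda)$. Over $T$ steps the cost is $\widetilde O(hW^2)$.

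**Finding the coordinates to reset.** Let $\tau_0=\ell^{-3}\sqrt{s/Z}$ and
$$\tilde v=S\big((1-\rho)r+\rho JQ_{\tau_0}\xi\big).$$
An unmarked $i$ has $c_i=0$ and $d_i\le Z/s$. So (17) gives
$$|\tilde v_i-v_i|\le\ell^{-3/2}\sqrt{sd_i/Z}\le1/(2\ell).$$
The squares of these errors sum to at most $s$. By Lemma 4(b), $\sum_{i\notin F}\tilde v_i^2\le290\ell^4s$.

Take $\Pi$ from Lemma 5 with $k=\ell^7s$, which is at least $|F|$ by (13). Decoding $\Pi\tilde v$ then has error at most $\sqrt{290/\ell^3}\le1/(2\ell)$. The decoded vector therefore satisfies
$$|\hat v_i-v_i|\le1/\ell\qquad\text{for all }i\notin F.\tag{19}$$

To obtain $\Pi\tilde v$, precompute $\Pi Sr$ and the sparse matrix $\Pi SJ$ in time $\widetilde O(Z)$. Then maintain $\Pi SJQ_{\tau_0}\xi$. A change in $[Q_{\tau_0}\xi]_j$ costs $\widetilde O(\min\{s,d_j\})$, which bounds the number of nonzeros in column $j$ of $\Pi SJ$. Forming and decoding $\Pi\tilde v$ at a checkpoint takes time $\widetilde O(s)$.

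By (19), an unmarked coordinate outside the support of $\hat v$ has $\pi(v_i)=0$. For each unmarked $i$ in the support, let $\hat\pi_i=\min\{1,e^{\ell(|\hat v_i|-1)+1}\}$. Then
$$\pi(v_i)\le\hat\pi_i\le e^2\pi(v_i)+e^{2-\ell/2}.$$
With probability $\hat\pi_i$, evaluate $v_i$ exactly and then reset $i$ with probability $\pi(v_i)/\hat\pi_i$. This realizes line 4 exactly.

An evaluation costs $O(d_i)$. Each coordinate is reset at most once, so the expected sum of $d_i\pi(v_i)$ over all checkpoints and unmarked $i$ is at most $Z$. The evaluations therefore cost $O(Z+TZe^{-\ell/2})=O(Z)$ in expectation.

**The coupling.** Run Algorithm 2 with randomness independent of $(\zeta,\Pi)$, and compute all the estimates above along its trajectory. A data structure error means that an instance of (17), or the decoding guarantee, fails at a checkpoint before overflow. Conditioning on the trajectory and taking a union bound, this has probability at most $T(4Ne^{-2\ell}+e^{-\ell})\le\ell^{-2}$.

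Now fix $(\zeta,\Pi)$ and any history without an error. The implementation's next sample, or next set of resets, has exactly the law prescribed by Algorithm 2. We can therefore couple the two processes, transition by transition, until the first error or overflow. In particular, the costs of checkpoints and grid updates are bounded by their costs along a trajectory independent of $\zeta$.

**Cost of checkpoints.** The number of checkpoints is at most
$$2\ell\sum_t\mu_t=\widetilde O\Big(G+\eta W\sum_t\|\delta_t\|_1\Big).$$
By Lemma 4(c) with $a=\mathbf 1$, its expectation is $\widetilde O(W\sqrt\lambda)$. Apart from work already counted, a checkpoint costs $\widetilde O(s)$. Since $s\le2N\Delta/\lambda$, the total is $\widetilde O(W\Delta N/\sqrt\lambda)$. This is within (15) because $N\le Z$.

**Cost of grid updates.** Averaged over $\zeta$, the list scans and sketch updates of step $t$ cost $\widetilde O(\eta W\langle a,|\delta_t|\rangle)$, where
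$$a_j=\min\{s,d_j\}\sqrt{Z/s}+\sum_{i\in F:\,J_{ij}\ne0}\sqrt{d_i}.$$
By Cauchy–Schwarz and (13), $\|a\|_\infty\le\sqrt{Zs}+\sqrt{Z|F|}=\widetilde O(\sqrt{Zs})$.

The first summand of $a$ has Euclidean norm at most $Z$, because $\min\{s,d_j\}^2\le sd_j$. The second is a sum over $i\in F$ of vectors of Euclidean norm $d_i$. Hence $\|a\|_2\le2Z$. By Lemma 4(c), the expected total cost is
$$\widetilde O\Big(W\sqrt\Delta\big(\sqrt{Zs}+Z\sqrt{\lambda/N}\big)\Big)\le\widetilde O\Big(W\Delta\sqrt{ZN/\lambda}+W\sqrt{Zh}\Big).$$
As $W\sqrt{Zh}\le Z+hW^2$, this proves (15). ∎

### 4.2 Implementation of the proximal oracle

The size of a query is unknown, so we guess it by doubling. An answer can be checked exactly in time $O(Z)$.

> **Algorithm 3: Oracle$(\theta^\circ,\gamma)$**
>
> For $\Delta=\lambda/N,\ 2\lambda/N,\ 4\lambda/N,\dots$, while $\Delta\le8\ell$, make $\ell$ independent attempts as follows.
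>
> 1. Set $\theta=\theta^\circ$.
> 2. Repeat $10\ell$ times, with fresh randomness: replace $\theta$ by the output of the implementation of InnerLoop$(\theta,\Delta)$, and clip it to the box $\|\theta-\theta^\circ\|_\infty\le G$.
> 3. If $\|R(\theta)\|_\infty\le e^{-\ell}$, return $\theta$.
>
> Abandon an attempt if an operation is undefined, or if its InnerLoop calls use more than $80\ell$ times the bound (15). If every attempt fails, start over.

**Proposition 4.** Algorithm 3 returns only valid answers. On a tame query of size $D$, its expected running time is
$$\widetilde O\big(Z+hW^2+WD\sqrt{ZN/\lambda}\big).$$

*Proof.* Line 3 guarantees validity. Consider the first guess with $\Delta\ge4D$. It exists, and it satisfies $\Delta\le\max\{\lambda/N,8D\}\le8\ell$. We show that an attempt with this guess succeeds with probability at least $1/2$.

By (12), the box contains $\theta^*$. So clipping does not increase any $V_i(\theta,\theta^*)$. Let $Y_a$ be the value of $V(\theta,\theta^*)$ after $a$ calls, provided these calls all had admissible inputs and none had an overflow or an error. Otherwise let $Y_a=0$. Ignoring the time limit, Propositions 2 and 3 give $\mathbb EY_a\le4^{-a}\Delta/4$.

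We exclude three events:

- Some $Y_a$ exceeds $2^{-a}\Delta$. By Markov's inequality, this has probability at most $\sum_{a\ge1}2^{-a}/4=1/4$.
- A call with admissible input has an overflow or an error. This has probability at most $50/\ell\le1/8$.
- The time limit is reached before either of these events. By Proposition 3 and Markov's inequality, this has probability at most $1/8$.

Outside these events all inputs are admissible, and the final point satisfies $V(\theta,\theta^*)\le2^{-10\ell}\Delta\le e^{-6\ell}$. Lemma 2(c) with $\theta'=\theta^*$ gives $\|\theta-\theta^*\|_\infty\le(1+e^\ell)\sqrt{18N}\,e^{-3\ell}$. Bound (6) gives $\|z(\theta)-z^*\|_1\le\mathrm{poly}\cdot e^{-3\ell}$. By (7), the test in line 3 passes.

Thus a sweep through the guesses stops by this $\Delta$ except with probability $2^{-\ell}$. A whole sweep takes time poly, so failures add only a constant to the expectation. It remains to substitute $\Delta\le\lambda/N+8D$ in (15) and to note that $W\sqrt{Z\lambda/N}\le hW^2$. ∎

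### 4.3 Full algorithm and complexity analysis

**Theorem 1.** Let $A\in\mathbb R^{m\times n}$, $L=\max_{ij}|A_{ij}|$ and $0<\epsilon\le L$. With suitable parameters, Algorithm 1 with the oracle of Algorithm 3 returns $(x,y)\in\Delta^n\times\Delta^m$ such that $\mathrm{Gap}(x,y)\le\epsilon$ with probability one. Its expected running time is
$$\widetilde O\Big(\mathrm{nnz}+\mathrm{nnz}^{4/5}(m+n)^{1/5}(L/\epsilon)^{2/5}+\mathrm{nnz}^{3/4}L/\epsilon\Big).$$

*Proof.* Rescale so that $L=1$. Proposition 1 gives correctness. It also bounds the total size of the queries on every execution. Summing Proposition 4 over the queries, the expected time for any parameters satisfying (5) is
$$\widetilde O\Big(\big(\lambda+\tfrac1{\epsilon W}\big)(Z+hW^2)+W\sqrt{ZN/\lambda}\Big).\tag{20}$$

Let $P=\sqrt{N/Z}/\epsilon$, and choose
$$X=\max\{1,\ P^{2/5},\ Z^{-1/4}/\epsilon\},\qquad W=\frac1{\epsilon X},\qquad h=\sqrt Z,\qquad\lambda=\min\{X,\ N/\sqrt Z\}.$$
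We have $1\le X\le1/\epsilon$. Together with (4), this gives (5). Moreover $hW^2\le Z$ and $\lambda\le X$, so the first term of (20) is $\widetilde O(XZ)$.

The second term equals $ZP/(X\sqrt\lambda)$. If $\lambda=X$, it is at most $XZ$ because $P\le X^{5/2}$. If $\lambda=N/\sqrt Z$, it equals $Z^{3/4}/(\epsilon X)\le Z$. The total is therefore $\widetilde O(XZ)$, which is the stated bound. ∎

## 5 Extension to unbalanced dimensions

A different choice of parameters replaces $m+n$ by $\min\{m,n\}$ in the term of (1) that is proportional to $L/\epsilon$.

**Theorem 2.** The guarantee of Theorem 1 can also be achieved in expected time
$$\widetilde O\Big(\mathrm{nnz}+\mathrm{nnz}^{3/4}(m+n)^{1/4}(L/\epsilon)^{1/2}+\sqrt{\mathrm{nnz}\cdot\min\{m,n\}}\;L/\epsilon\Big).$$

*Proof.* Let $\mathcal C$ consist of the coordinates of the smaller strategy block and the two scalar coordinates. Every pair of neighbors meets $\mathcal C$, so coordinates outside $\mathcal C$ have degree at most $|\mathcal C|$. If $d_j>|\mathcal C|$, all later neighbors of $j$ therefore lie in $\mathcal C$. Hence $o_j\le|\mathcal C|=\min\{m,n\}+2$ for every $j$, and $Z=2\sum_jo_j\le2N|\mathcal C|$.

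With $L=1$ and $P$ as in the previous proof, take
$$\lambda=1,\qquad h=\min\{\sqrt Z,2|\mathcal C|\},\qquad X=\max\{1,\sqrt P,\sqrt{h/Z}/\epsilon\},\qquad W=\frac1{\epsilon X}.$$
Then (5) holds and $hW^2\le Z$. The bound (20) becomes $\widetilde O(XZ+ZP/X)=\widetilde O(XZ)$. ∎

## Appendix A: Standard results

### A.1 Proof of Lemma 1

Let $\epsilon'=\epsilon/9$, $a=\|x\|_1-1$ and $a'=\|y\|_1-1$. The last two constraints give $a,a'\le\epsilon'$. The bound on $q^\top z$ gives $\alpha+\alpha'-4\le2a+2a'+\epsilon'$. Normalization moves $x$ and $y$ by $|a|$ and $|a'|$ in $\ell_1$. By the first two blocks of constraints, the gap is at most
$$\alpha+\alpha'-4+2\epsilon'+|a|+|a'|\le(2a+|a|)+(2a'+|a'|)+3\epsilon'\le9\epsilon'.\qquad∎$$

### A.2 Proof of Lemma 2

(a) We have $\beta'(t)=1/(1-t)$ for $t\le0$ and $\beta'(t)=2-1/(1+t)$ for $t\ge0$. Thus $0<\beta''\le\beta'<2$, and $\log\beta''$ is 2-Lipschitz. The claims follow.

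(b) Let $f$ be any function with $0<f''\le f'$. Its Bregman divergence at $(a,b)$ is
$$\int_b^a\big(f'(t)-f'(b)\big)dt\ \ge\ \int_b^a\big(f'(t)-f'(b)\big)\frac{f''(t)}{f'(t)}dt=f'(a)-f'(b)-f'(b)\log\frac{f'(a)}{f'(b)}.$$
Since $\log x\le2(\sqrt x-1)$, this is at least $\big(\sqrt{f'(a)}-\sqrt{f'(b)}\big)^2$. Taking $f=\psi$ gives the first claim.

Taking $f(t)=e^t/N$, and using convexity of $B$, gives $H(\nabla M(\theta),\nabla M(\theta'))\le V(\theta,\theta')$. So $\sqrt{M(\theta)}\le\sqrt{M(\theta')}+\sqrt{V(\theta,\theta')}$, which gives the second claim.

(c) Put $a=\theta_i$ and $b=\theta_i'$. The function $V_i(\cdot,\theta^*)$ is nonnegative and differs from $\psi$ by an affine function. So the left side is at least
$$\psi(a)+\psi(b)-2\psi\Big(\frac{a+b}2\Big)=\int_{\min\{a,b\}}^{\max\{a,b\}}\psi''(t)\min\{|t-a|,|t-b|\}\,dt.$$
Restrict the integral to points within distance $c=\frac12\min\{|a-b|,1+|b|\}$ of $b$. There $\psi''(t)\ge4\lambda/(9N(1+|b|)^2)$. The integral is therefore at least $2\lambda c^2/(9N(1+|b|)^2)$, which is the claimed bound. ∎

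### A.3 Existence of the proximal point

The equation $R(\theta)=0$ has the form $\theta=b+\gamma Jz(\theta)$ for a fixed vector $b$. Suppose $\theta=a(b+\gamma Jz(\theta))$ for some $a\in[0,1]$. Skew-symmetry gives $\sum_i\psi'(\theta_i)(\theta_i-ab_i)=0$, and hence
$$\sum_i\psi'(\theta_i)(\theta_i-\|b\|_\infty)\le0.$$
The function $t\mapsto\psi'(t)(t-\|b\|_\infty)$ is bounded below, since $\psi'(t)=O(1/|t|)$ as $t\to-\infty$. It tends to $+\infty$ as $t\to+\infty$. So all such $\theta$ are uniformly bounded above. This bounds $z(\theta)$, and then the equation bounds $\theta$. Schaefer's fixed point theorem now gives a solution for $a=1$.

Two solutions satisfy $\langle\theta-\theta',z(\theta)-z(\theta')\rangle=0$, so they coincide by strict convexity. ∎

### A.4 Proof of Lemma 5

If $k\ge N$, use the identity matrix. Otherwise let $b=\lceil\log_2N\rceil$ and $\sigma=\|v_{-k}\|_2/\sqrt k$, and label the coordinates by $b$-bit strings. Build $O(\ell)$ independent tables. Each table gives every coordinate an independent random sign and an independent random bucket among $200kb$ buckets. A bucket stores the signed sum of its coordinates. For each bit position and bit value, it also stores the signed sum of its coordinates whose labels have that value in that position.

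Fix a coordinate $i$ and a table. With probability at least $1-1/200$, none of the $k$ largest coordinates, other than $i$ itself, shares the bucket of $i$. The contribution of the remaining coordinates other than $i$ to each of that bucket's $2b+1$ sums has second moment at most $\sigma^2/(200b)$. By Chebyshev's inequality and a union bound, with probability at least $0.9$ the coordinates other than $i$ contribute at most $\sigma/2$ in magnitude to every one of these sums.

In that event the full sum, times the sign of $i$, estimates $v_i$ within $\sigma/2$. If also $|v_i|>\sigma$, then comparing the magnitudes of the two sums at each bit position recovers the label of $i$.

The decoder reads one candidate label from every bucket. It sets $\hat v_i$ to the median of the tables' estimates for each candidate $i$, and to zero elsewhere. By a Chernoff bound and a union bound over $i$, with probability at least $1-e^{-\ell}$ every median is within $\sigma/2$ and every $i$ with $|v_i|>\sigma$ is a candidate. ∎
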